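\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\J}{\mathcal J}
\newcommand{\iu}{\mathrm i}
\newcommand{\eu}{\mathrm e}
\newcommand{\tdet}{\mathsf{t}_{\det}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\Cat}{Cat}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

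\title[Determinantal tropical roots]{Determinantal tropical roots, a Khintchine inequality for determinants, and the eigenvalues of randomly rotated matrix Laurent series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A80, 15A18, 47A56, 60B20}

\begin{abstract}
The tropical roots obtained from the norms of the coefficients of a matrix Laurent series locate its eigenvalues when they are well separated and the dominant coefficients are well conditioned. We define tropical roots from the matrix moduli $(B_j^*B_j)^{1/2}$ instead, and show that for typical unitary polar factors neither hypothesis is needed. Suppose that the $n\times n$ coefficients have no common null vector, and multiply them on the left by independent Haar unitary matrices $U_j$. For any $k$ and any $q\ge0$, with probability at least $1-\eta$, the $k$-th eigenvalue modulus lies between the roots of indices $k-q$ and $k+q$, up to a factor $((n+1)/\eta)^{C/(q+1)}$ with $C$ an absolute constant. The proof rests on a Khintchine inequality for determinants: each moment of order $p>-1$ of $\abs{\det\sum_jU_jB_j}$ is given by an explicit formula, up to a power of $n+1$ that depends neither on the matrices nor on their number. For the same randomization we obtain a local law for nonlinear eigenvalue problems, and a Pellet test in the normalized Frobenius norm. If some coefficient is nonsingular, this test gives exactly the eigenvalue-free annuli for the coefficients $B_j\otimes I_N$ as $N\to\infty$.
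\end{abstract}

\maketitle

\section{Introduction}

The idea that the absolute values of the coefficients of a series should reveal the moduli of its zeros goes back to Hadamard, and was developed for polynomials and Laurent series by Ostrowski in 1940~\cite{os:40}. In 1996, Bini used it to initialize a polynomial rootfinder~\cite{bi:96}, and in 2009 Gaubert and Sharify applied it, in the language of tropical algebra, to the scaling of matrix polynomials~\cite{gash:09}. For matrix coefficients one usually replaces absolute values by norms. This leads to matrix versions of Pellet's theorem~\cite{binosh:13,me:13,itma:26}, to log-majorization bounds~\cite{akgash:17}, and to the inclusion annuli of Noferini, Sharify and Tisseur~\cite{nosh:15}. In 2021, Negri Porzio, Noferini and Robol~\cite{nenoro:21} carried the last of these results over to series
\[
F(\lambda)=\sum_jB_j\lambda^j,\qquad B_j\in\C^{n\times n},
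\]
with a view to contour integral eigensolvers. Their theorem counts eigenvalues in multiples of $n$. It applies when the ratio of two consecutive tropical roots is at most $(1+2\kappa)^{-2}$, where $\kappa$ is the condition number of the coefficient that dominates between them.

What happens without these hypotheses? There are two obstacles. A norm forgets the directions in which a coefficient is large, and this can be repaired by keeping the modulus $\abs{B_j}=(B_j^*B_j)^{1/2}$. The second obstacle is cancellation: $\eu^\lambda$ has infinitely many tropical roots and no zeros. Hence no theory based on moduli can locate the eigenvalues of every series. The series that have the same moduli as $F$ are exactly
\begin{equation}\label{eq:FU}
F_U(\lambda)=\sum_jU_jB_j\lambda^j,\qquad U_j\text{ unitary},
\end{equation}
and one can ask for a theory that is right for most of them, with respect to Haar measure. For $n=1$ this is the classical subject of series with random phases or signs~\cite{of:65,naniso:16}.

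For large $n$, the case $F(\lambda)=B-\lambda I$ is already the single ring theorem, proved in 2011 by Guionnet, Krishnapur and Zeitouni~\cite{gukrze:11}. Bao, Erd\H{o}s and Schnelli obtained its local version on the optimal scale, for bounded $B$ and in the interior of the ring~\cite{baersc:19}. Sums of a fixed number of Haar unitaries were treated in~\cite{bade:13}, and deterministic deformations in~\cite{hozh:22}. Limit laws for matrix polynomials are known when the randomness is in the entries~\cite{bano:22,shze:26}. A Laurent series needs estimates of another kind. Arbitrarily many of its terms can have comparable size on a circle, and their singular values can spread over arbitrarily many scales, so the errors must depend on neither.

We prove such estimates. We introduce the \emph{determinantal tropicalization}
\begin{equation}\label{eq:intro}
\tdet F(r)=\sup_{s}\ \det\Big(\sum_j r^{2j}B_j^*B_j\prod_{l\ne j}(1-s_l)\Big)^{1/2},
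\end{equation}
where $s$ ranges over probability vectors. The vertices of the simplex alone would give the tropical series $\sup_j\abs{\det B_j}r^{nj}$. Suppose that the $B_j$ have no common null vector and that the $U_j$ are independent and Haar distributed. Our main estimate, Theorem~\ref{thm:khintchine}, says that $\log\abs{\det F_U(\lambda)}$ differs from $\log\tdet F(\abs\lambda)$ by $O(\log(n+1))$, with exponential tails and absolute constants. It follows that the roots of $\tdet F$ locate each individual eigenvalue of $F_U$ with high probability (Theorem~\ref{thm:localization}). Nothing is assumed about separation, condition numbers, ranks or the number of terms.

The proof compares a determinant with its second moment. Moments of such determinants were computed by Fyodorov and Khoruzhenko for one Haar unitary~\cite{fykh:07}, and by Jury and Roman for several unitaries with scalar coefficients~\cite{juro:25}. In 2026, Han and Song used a second moment comparison, with error $o(n)$, for matrices with independent entries~\cite{haso:26}. We expose the unitaries one row at a time, in the spirit of the treatment of $\det(I-U)$ in~\cite{bohuniyo:08}. The main new step is that the first row of an $n\times n$ sum costs only a factor $1+O(1/n)$, however many terms the sum has. The weights in~\eqref{eq:intro} are related to the Bethe approximation of the permanent~\cite{vo:13} and to capacity bounds for stable polynomials~\cite{gule:21}.

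Section~\ref{sec:tropical} studies $\tdet F$ and its roots, and is entirely deterministic. Section~\ref{sec:determinants} proves the moment estimates for determinants, and Section~\ref{sec:localization} contains the localization theorems. In Section~\ref{sec:applications} we derive a local law for nonlinear eigenvalue problems and a version of the single ring theorem with many rings.

\section{Algebra and analysis of the determinantal tropicalization}\label{sec:tropical}

\subsection{From norms to moduli}

We write $\norm\cdot$ for the spectral norm and $\norm\cdot_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_p$ depends only on $p$. We set $0^0=1$. We often use the inequality
\begin{equation}\label{eq:four}
\prod_l(1-s_l)\ge4^{-\sum_ls_l}\qquad\text{if all } s_l\in[0,1/2].
\end{equation}

\begin{definition}\label{def:D}
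Let $\J$ be a finite or countable set with at least two elements, and let $\Sigma$ be the set of finitely supported probability vectors on $\J$. For a family $H=(H_j)_{j\in\J}$ of positive semidefinite $n\times n$ matrices with $\sum_j\norm{H_j}<\infty$, we put
\[
D(H):=\sup_{s\in\Sigma}\det\Big(\sum_jw_j(s)H_j\Big),\qquad w_j(s):=\prod_{l\ne j}(1-s_l).
\]
For a family $b$ of nonnegative numbers, $D(b)$ denotes the case $n=1$.
\end{definition}

Since $0\le w_j\le1$, the function $D$ is continuous for the norm $\sum_j\norm{H_j}$, and $D(H)$ is the increasing limit of its values on finite subfamilies. Choosing $s$ with two entries equal to $1/2$ gives
\begin{equation}\label{eq:crude}
4^{-n}\det\Big(\sum_jH_j\Big)\le D(H)\le\det\Big(\sum_jH_j\Big).
\end{equation}
In particular, $D(H)>0$ if and only if the $H_j$ have no common null vector. By the Cauchy--Binet formula,
\begin{equation}\label{eq:mixed}
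\det\Big(\sum_jt_jH_j\Big)=\sum_{\abs\nu=n}m_\nu t^\nu\qquad\text{with } m_\nu\ge0,
\end{equation}
where $\nu=(\nu_j)$ is a multi-index and $\abs\nu=\sum_j\nu_j$.

From now on, $F(\lambda)=\sum_{j\in\Z}B_j\lambda^j$ is an $n\times n$ Laurent series that converges for $R_1<\abs\lambda<R_2$, where $0\le R_1<R_2\le\infty$. We always assume that its coefficients have no common null vector. This holds whenever $\det F\not\equiv0$.

\begin{definition}[Determinantal tropical roots]\label{def:roots}
For $R_1<r<R_2$ let
\[
\tdet F(r):=D\big((r^{2j}B_j^*B_j)_{j\in\Z}\big)^{1/2},\qquad T(x):=\log\tdet F(\eu^x).
\]
The \emph{determinantal tropical roots} of $F$ are
\[
\alpha_k:=\inf\{r\in(R_1,R_2): T'_+(\log r)\ge k-\tfrac12\},\qquad k\in\Z,
\]
where $T'_+$ is the right derivative and $\inf\emptyset=R_2$.
\end{definition}

By~\eqref{eq:mixed}, each determinant in~\eqref{eq:intro} is a Laurent series in $r^2$ with nonnegative coefficients. Thus $T$ is a supremum of convex functions, it is finite by~\eqref{eq:crude}, and the definition makes sense. If $T$ is piecewise linear with integer slopes, the $\alpha_k$ in $(R_1,R_2)$ correspond to its corners, repeated according to the jump of the slope, as for the tropical Laurent series of~\cite{nenoro:21}. In general $T$ has curved pieces too.

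\begin{example}\label{ex:pencil}
For two matrices the definition reads
\[
D(H_0,H_1)=\max_{0\le a\le1}\det\big(aH_0+(1-a)H_1\big).
\]
If $n=1$, this is the tropical sum $\max(H_0,H_1)$. If $n>1$, an interior value of $a$ can be optimal, because $H_0$ and $H_1$ can be large in different directions.
\end{example}

\begin{example}\label{ex:damped}
Let $F(\lambda)=I+\tau P\lambda+I\lambda^2$, where $\tau>1$ and $P$ is an orthogonal projection of rank $n/2$. The norms give the tropical roots $\tau^{-1}$ and $\tau$, and the coefficient that dominates between them is singular. By~\eqref{eq:crude}, $T(\log r)/n$ is within $\log2$ of
\[
\tfrac14\log(1+r^4)+\tfrac14\log(1+\tau^2r^2+r^4).
\]
So $T/n$ is within an absolute constant of a piecewise linear function with slopes $0,\frac12,\frac32,2$ and corners at $-\log\tau,0,\log\tau$. Fix $\theta$ in $(0,\frac12)$, $(\frac12,\frac32)$ or $(\frac32,2)$. By convexity, for large $n$ the root $\alpha_{\lfloor\theta n\rfloor}$ agrees with $\tau^{-1}$, $1$ or $\tau$, respectively, up to a factor that depends only on $\theta$. The middle group accounts for half of the $2n$ roots, and the norms do not detect it.
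\end{example}

\subsection{Reduction to scalar coefficients}

If $K$ is positive definite and $b_j=\frac1n\tr(K^{-1}H_j)$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\det\Big(\sum_jt_jH_j\Big)\le\det K\,\Big(\sum_jt_jb_j\Big)^n\qquad(t_j\ge0).
\end{equation}
We will see that a good choice of $K$ loses nothing at the level of $D$. Note first that for $j\ne k$
\[
w_j(s)+w_k(s)=\Big(1+\sum_{l\ne j,k}s_l\Big)\prod_{l\ne j,k}(1-s_l)\le1 .
\]
Consequently
\begin{equation}\label{eq:dominant}
D(b)=1\qquad\text{if } b_k=1\text{ and }\sum_{j\ne k}b_j\le1 .
\end{equation}

In the rest of this subsection $\J$ is finite. For $a\in[0,1]^\J$ define
\[
G_H(a):=\eu^{-n}\sum_{\abs\nu=n}m_\nu\prod_ja_j^{n-\nu_j}\eu^{n(1-a_j)} .
\]
If all $a_j$ are positive, then $G_H(a)=\eu^{-n}\det(\sum_jH_j/a_j)\prod_j(a_j\eu^{1-a_j})^n$. If $a_j=1-s_j$ with $s\in\Sigma$, then $G_H(a)=\det(\sum_jw_j(s)H_j)$.

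\begin{lemma}\label{lem:cube}
We have $D(H)=\max_aG_H(a)$. Suppose moreover that all $H_j$ are positive definite, let $a$ be a maximizer, and put $s_j=1-a_j$. Then $s\in\Sigma$, and one of the following holds:
\begin{enumerate}
\item $0<s_j<1$ and $\frac1n\tr(K^{-1}H_j)=s_j(1-s_j)$ for all $j$, where $K=\sum_jH_j/a_j$;
\item $s_k=1$ for some $k$, and $\frac1n\sum_{j\ne k}\tr(H_k^{-1}H_j)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity in $H$, the first assertion follows from the second. Suppose that all $a_j>0$. Then
\[
a_j\,\partial_j\log G_H=n(1-a_j)-\tr(K^{-1}H_j)/a_j .
\]
This is negative if $a_j=1$, so the maximizer is an interior point and all these derivatives vanish. This gives (1), and summing over $j$ gives $\sum_js_j=1$.

Suppose instead that $a_k=0$. Then $G_H(a)=\det H_k\prod_{j\ne k}(a_j\eu^{1-a_j})^n$, so $a_j=1$ for $j\ne k$. Replacing $a_k$ by $\varepsilon$ changes the value to $\eu^{-n\varepsilon}\det(H_k+\varepsilon\sum_{j\ne k}H_j)$. Its derivative at $\varepsilon=0$ is nonpositive, which is (2).
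\end{proof}

\begin{lemma}\label{lem:reduction}
If all $H_j$ are positive definite, there is a positive definite $K$ such that the numbers $b_j=\frac1n\tr(K^{-1}H_j)$ satisfy $\det K\cdot D(b)^n\le D(H)$.
\end{lemma}

\begin{proof}
In case (2) of Lemma~\ref{lem:cube}, take $K=H_k$ and use~\eqref{eq:dominant}. In case (1), take the matrix $K$ given there. Then $b_j=s_j(1-s_j)$ and $D(H)=\det K\prod_j(1-s_j)^n$. It suffices to show that $G_b(a')\le\prod_j(1-s_j)$ for every $a'\in(0,1]^\J$.

Let $x\in\Sigma$ be proportional to $(b_j/a'_j)$, so that $\sum_jb_j/a'_j=\prod_j(b_j/(a'_jx_j))^{x_j}$. The function $t\mapsto t^{1-x_j}\eu^{1-t}$ is largest at $t=1-x_j$. Therefore
\[
\log G_b(a')\le\phi(x):=\sum_j\Big(x_j\log\frac{b_j}{x_j}+(1-x_j)\log(1-x_j)\Big).
\]
The function $\phi$ is concave on $\Sigma$. This is due to Vontobel~\cite{vo:13}, and we recall the argument. We need
\[
\sum_j\frac{1-2x_j}{x_j(1-x_j)}\,\delta_j^2\ge0\qquad\text{whenever }\sum_j\delta_j=0 .
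\]
This is clear unless some $x_k=1-y$ exceeds $1/2$. In that case $x_j\le y$ for $j\neq k$, and the terms with $j\ne k$ add up to at least
\[
\frac{1-2y}{1-y}\sum_{j\ne k}\frac{\delta_j^2}{x_j}\ge\frac{1-2y}{(1-y)y}\,\delta_k^2,
\]
which is the opposite of the $k$-th term. Finally, all the partial derivatives of $\phi$ at $s$ equal $-2$. Hence $\phi(x)\le\phi(s)=\sum_j\log(1-s_j)$.
\end{proof}

\begin{remark}
Together with~\eqref{eq:amgm}, the proof shows that every solution $s\in\Sigma$ of the equations in Lemma~\ref{lem:cube}(1) is a global maximizer. So $D(H)$ can be evaluated from any solution of these equations.
\end{remark}

\subsection{Where one term dominates}

If $B_k$ is nonsingular, let
\begin{equation}\label{eq:beta}
\beta_k(r):=\frac1n\sum_{j\ne k}\norm{B_jB_k^{-1}}_F^2\,r^{2(j-k)},
\end{equation}
and let $\beta_k=\infty$ otherwise. When finite, $\beta_k$ is either zero or strictly convex in $\log r$. So $\beta_k(\abs\lambda)<1$ defines an open annulus, possibly empty.

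\begin{proposition}\label{prop:flat}
Let $R_1<r_0<R_2$.
\begin{enumerate}
\item $\tdet F(r_0)=\abs{\det B_k}\,r_0^{nk}$ if and only if $\beta_k(r_0)\le1$.
\item If some coefficient of $F$ is nonsingular, then $T$ is affine near $\log r_0$ if and only if $\beta_k(r_0)<1$ for some $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Both conditions force $B_k$ to be nonsingular. Put $H_j=r_0^{2j}B_j^*B_j$. If $\beta_k(r_0)\le1$, apply~\eqref{eq:amgm} with $K=H_k$, and then~\eqref{eq:dominant}. Conversely, take $s_k=1-\varepsilon$ and $s_{k+1}=\varepsilon$. Then
\[
\det\Big(\sum_jw_j(s)H_j\Big)=\det H_k\,\big(1+n\varepsilon(\beta_k(r_0)-1)+O(\varepsilon^2)\big),
\]
which exceeds $\det H_k$ for small $\varepsilon>0$ if $\beta_k(r_0)>1$.

(2) Sufficiency follows from (1). Suppose that $T$ is affine near $\log r_0$. Choose a maximizing sequence $s^{(i)}$ at $r_0$ along which each $w_j(s^{(i)})$ converges to a limit $w_j$, and $\max_js_j^{(i)}$ converges to a limit $1-\varepsilon$. The function $g(r)=\det(\sum_jw_jr^{2j}B_j^*B_j)$ is at most $\tdet F(r)^2$, with equality at $r_0$. Since $\log g$ is convex in $\log r$, equality holds near $r_0$. Thus $g$, a Laurent series with nonnegative coefficients, is a monomial.

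If $\varepsilon=0$, then $w$ is zero or a coordinate vector, and $g(r_0)>0$ rules out zero. By (1), some $\beta_k$ is at most $1$ near $r_0$, and hence $\beta_k(r_0)<1$. If $\varepsilon>0$, then all $w_j\ge\varepsilon/4$ by~\eqref{eq:four}. Let $B_k$ be nonsingular. If $B_j\ne0$ for some $j\ne k$, both $r^{2nk}$ and $r^{2(n-1)k+2j}$ would occur in $g$. So there is no such $j$, and $\beta_k=0$.
\end{proof}

\section{Determinants of randomly rotated sums}\label{sec:determinants}

In the rest of the paper the $U_j$ are independent and Haar distributed on the unitary group. In this section we study $\det\sum_jU_jB_j$. The index set $\J$ is finite until Theorem~\ref{thm:khintchine}, and no constant depends on its size.

\subsection{The second moment}

Let $V=\bigoplus_{j\in\J}V_j$ with $V_j=\C^n$. We give the exterior algebra $\Lambda V$ its usual inner product, linear in the second argument. It is the orthogonal sum of the spaces $\Lambda^\nu=\bigotimes_j\Lambda^{\nu_j}V_j$, and $\Psi_\nu$ denotes the component of $\Psi$ in $\Lambda^\nu$. For $\Psi\in\Lambda^nV$ define the random variable
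\[
f_\Psi:=\langle x_1\wedge\dots\wedge x_n,\Psi\rangle,\qquad x_i:=\bigoplus_jU_j^*e_i .
\]
If $\Psi=v_1\wedge\dots\wedge v_n$ with $v_k=\bigoplus_jB_je_k$, then
\begin{equation}\label{eq:slater}
f_\Psi=\det\Big(\sum_jU_jB_j\Big),\qquad\norm{\Psi_\nu}^2=m_\nu,
\end{equation}
where $m_\nu$ is defined by~\eqref{eq:mixed} with $H_j=B_j^*B_j$. The second identity follows by computing the Gram determinant $\norm\Psi^2$ with $\sqrt{t_j}B_j$ in place of $B_j$.

\begin{lemma}\label{lem:second}
For every $\Psi\in\Lambda^nV$,
\[
Z_n(\Psi):=\E\abs{f_\Psi}^2=\sum_{\abs\nu=n}c_n(\nu)\norm{\Psi_\nu}^2,\qquad c_n(\nu):=n!\prod_j\frac{(n-\nu_j)!}{n!}.
\]
\end{lemma}

\begin{proof}
The law of $\omega=x_1\wedge\dots\wedge x_n$ is invariant under $\prod_j\mathrm U(V_j)$. The spaces $\Lambda^\nu$ are pairwise inequivalent irreducible representations of this group. By Schur's lemma, $\E\,\omega\omega^*$ acts on $\Lambda^\nu$ as the scalar $\E\norm{\omega_\nu}^2/\dim\Lambda^\nu$. Expanding the wedge product writes $\omega_\nu$ as a sum of $n!/\prod_j\nu_j!$ orthonormal vectors, while $\dim\Lambda^\nu=\prod_j\binom n{\nu_j}$.
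\end{proof}

\begin{proposition}\label{prop:annealed}
Let $H_j=B_j^*B_j$ and $Z=\E\abs{\det\sum_jU_jB_j}^2$. Then
\[
D(H)\le Z\le(n+1)^CD(H).
\]
\end{proposition}

\begin{proof}
Put $\sigma(k)=k!\,\eu^k/k^k$. The ratios $\sigma(k+1)/\sigma(k)$ decrease from $\eu$ to $1$, so $\log\sigma$ is increasing and concave. Also $\sigma(0)=1$ and $\eu\le\sigma(n)\le\eu\sqrt n$. For $0\le k\le n$ let
\begin{equation}\label{eq:pi}
\pi_k:=\frac{n^k(n-k)!}{n!}=\prod_{0\le i<k}\Big(1-\frac in\Big)^{-1}=\frac{\sigma(n-k)}{\sigma(n)}\Big(1-\frac kn\Big)^{n-k}\eu^k\le\eu^{k^2/n}.
\end{equation}

\emph{The lower bound.} The function $k\mapsto\log\sigma(n)-\log\sigma(n-k)$ is convex and vanishes at $0$, so it is superadditive. Hence $\prod_j\big(\sigma(n-\nu_j)/\sigma(n)\big)\ge1/\sigma(n)$ when $\abs\nu=n$. It follows that
\[
c_n(\nu)=\frac{n!}{n^n}\prod_j\pi_{\nu_j}\ge\prod_j\Big(1-\frac{\nu_j}n\Big)^{n-\nu_j}=\max_a\ \eu^{-n}\prod_ja_j^{n-\nu_j}\eu^{n(1-a_j)} .
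\]
Therefore $Z=\sum_\nu c_n(\nu)m_\nu\ge\max_aG_H(a)=D(H)$.

\emph{Reduction of the upper bound to scalars.} By continuity we may assume that all $H_j$ are positive definite. Let $K$ and $b$ be as in Lemma~\ref{lem:reduction}. Let $\gamma_j$ be independent gamma variables of shape $n+1$, so that $\E\gamma_j^{-k}=(n-k)!/n!$ for $k\le n$. By Lemma~\ref{lem:second} and~\eqref{eq:amgm},
\begin{align*}
Z=n!\,\E\det\Big(\sum_jH_j/\gamma_j\Big)&\le\det K\cdot n!\,\E\Big(\sum_jb_j/\gamma_j\Big)^n\\
&=\det K\cdot\sigma(n)^2\eu^{-2n}\,[z^n]\prod_jf(b_jz).
\end{align*}
Here $[z^n]$ extracts a coefficient and $f(x)=\sum_{k=0}^n\pi_k(nx)^k/k!$. It remains to prove that
\begin{equation}\label{eq:goal}
[z^n]\prod_jf(b_jz)\le Cn^{12}\eu^{2n}D(b)^n .
\end{equation}

\emph{Two bounds for $f$.} By~\eqref{eq:pi}, we have $\pi_k\le a^{-k}(a\eu^{1-a})^n$ for $a=\max(n-k,1)/n$. Thus the coefficients of $f$ are at most those of
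\begin{equation}\label{eq:big}
\sum_{a\in\{1/n,\,2/n,\dots,1\}}(a\eu^{1-a})^n\,\eu^{nx/a}.
\end{equation}
Next, $nf'-xf''\equiv n^2f$ modulo $x^n$. Writing $f'/f=n\sum_ky_kx^k$, we get $y_0=1$ and
\[
\Big(1-\frac kn\Big)y_k=\sum_{i+l=k-1}y_iy_l\qquad(1\le k\le n-1).
\]
Since $\pi_{i+1}\pi_{l+1}\le\pi_{i+l+1}$, induction gives $0\le y_k\le\Cat_k\pi_{k+1}$ for $k\le n-1$, where $\Cat_k\le4^k$ are the Catalan numbers. So $f\equiv\eu^{g}$ modulo $x^{n+1}$, where the polynomial $g(x)=n\sum_{k=1}^ny_{k-1}x^k/k$ has nonnegative coefficients.

If $x=s(1-s)$ with $0\le s<1/2$, then $\sum_k\Cat_kx^k=1/(1-s)$. Integrating gives $\sum_{k\ge1}\Cat_{k-1}x^k/k=2s+\log(1-s)$. Moreover $\pi_k\le1+k^2\eu^k/n$ by~\eqref{eq:pi}, and $4\eu<12$. Hence
\begin{equation}\label{eq:small}
g(x)\le n\big(2s+\log(1-s)\big)+Cs\qquad\text{if } x=s(1-s)\le\tfrac1{12}.
\end{equation}

\emph{Conclusion.} Let $\J_0$ index twelve largest among the $b_j$, or all of them if there are fewer. Apply~\eqref{eq:big} to the factors with $j\in\J_0$. For some $a_j\in(0,1]$, $j\in\J_0$, the left-hand side of~\eqref{eq:goal} is at most
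\[
n^{12}\prod_{j\in\J_0}(a_j\eu^{1-a_j})^n\cdot[z^n]\exp\Big(nb_*z+\sum_{j\notin\J_0}g(b_jz)\Big),\qquad b_*:=\sum_{j\in\J_0}\frac{b_j}{a_j}.
\]
For $0\le\zeta\le1/b_*$ and $j\notin\J_0$ we have $b_j\zeta\le1/12$. Let $s_j<1/2$ solve $s_j(1-s_j)=b_j\zeta$. By the intermediate value theorem we can choose $\zeta>0$ so that $b_*\zeta+\sum_{j\notin\J_0}s_j=1$. Put $a_j=1-s_j$ for $j\notin\J_0$, so that $\sum_{j\in\J}b_j/a_j=1/\zeta$.

The exponential has nonnegative coefficients, so its $n$-th coefficient is at most $\zeta^{-n}$ times its value at $\zeta$. By~\eqref{eq:small}, this is at most $C\zeta^{-n}\eu^n\prod_{j\notin\J_0}(a_j\eu^{1-a_j})^n$. Altogether we obtain the bound $Cn^{12}\eu^{2n}G_b(a)^n$, and~\eqref{eq:goal} follows from Lemma~\ref{lem:cube}.
\end{proof}

\subsection{Exposing one row}

We need two lemmas of a standard kind. Inequalities like the first go back to Ullrich~\cite{ul:88} and to Gorin and Favorov~\cite{gofa:90}.

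\begin{lemma}\label{lem:steinhaus}
Let $v_j$ be finitely many vectors in a complex Hilbert space, and let $\theta_j$ be independent and uniform on $[0,2\pi]$. For $0<q<1/2$,
\[
\E\norm[\Big]{\sum_j\eu^{\iu\theta_j}v_j}^{-2q}\le C_q\Big(\sum_j\norm{v_j}^2\Big)^{-q}.
\]
\end{lemma}

\begin{proof}
Suppose first that the $v_j$ are scalars with $\sum_j\abs{v_j}^2=1$, and let $S$ be the random sum. It suffices to show that $\Prob(\abs S\le\varepsilon)\le C\varepsilon$. If some $\abs{v_j}^2>1/2$, this follows by conditioning on the other phases. Otherwise, use the bound $\abs{J_0(t)}\le(1+ct^2)^{-1/4}$ for the Bessel function. By concavity of the logarithm, the characteristic function of $S$ on $\mathbb R^2$ satisfies
\[
\abs{\chi(\xi)}=\prod_j\abs{J_0(\abs{v_j}\abs\xi)}\le(1+c\abs\xi^2/2)^{-1/2}.
\]
The claim follows from Esseen's inequality $\Prob(\abs S\le\varepsilon)\le C\varepsilon^2\int_{\abs\xi\le1/\varepsilon}\abs{\chi(\xi)}\,d\xi$; see \cite[Lemma~7.17]{tavu:06}.

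In general, let $\zeta$ be a standard complex Gaussian vector in the span of the $v_j$. Then $\E\abs{\langle\zeta,v\rangle}^{-2q}=\Gamma(1-q)\norm v^{-2q}$ for $v$ in this span. Apply the scalar case to the numbers $\langle\zeta,v_j\rangle$ and average over $\zeta$. By convexity of $t^{-q}$, we have $\E(\sum_j\abs{\langle\zeta,v_j\rangle}^2)^{-q}\le\Gamma(1-q)(\sum_j\norm{v_j}^2)^{-q}$, which concludes the proof.
\end{proof}

\begin{lemma}\label{lem:spheres}
Let $u=(u_j)_{j\in\J}$ be independent uniform unit vectors in $\C^n$, and let $k\ge2$.
\begin{enumerate}
\item If $Q$ is a positive semidefinite Hermitian form on $V$, then $\norm{Q(u)}_{L^k}\le C_k\,\E Q(u)$.
\item If $g(u)\ge0$ is Lipschitz, then $\norm[\big]{g-\norm g_{L^2}}_{L^k}\le2k\,n^{-1/2}\norm{\nabla g}_{L^k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $u_j=\xi_j/\norm{\xi_j}$ with $\xi$ a standard complex Gaussian vector in $V$. Then $\E[\xi\mid u]=\kappa u$ with $\kappa\ge c\sqrt n$, so $\kappa^2Q(u)\le\E[Q(\xi)\mid u]$. Diagonalizing $Q$ gives $\norm{Q(\xi)}_{L^k}\le C_k\tr Q$, and $\tr Q=n\,\E Q(u)$.

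(2) The Laplacian on $S^{2n-1}$ has spectral gap $2n-1\ge n$, and so does the Laplacian on any product of such spheres. Let $m$ be a median of $g$. The function $\psi=\operatorname{sign}(g-m)\abs{g-m}^{k/2}$ has median zero, so
\[
\E\abs{g-m}^k=\E\psi^2\le2\operatorname{Var}\psi\le\frac{k^2}{2n}\,\E\big[\abs{g-m}^{k-2}\norm{\nabla g}^2\big].
\]
H\"older's inequality gives $\norm{g-m}_{L^k}\le k\,n^{-1/2}\norm{\nabla g}_{L^k}$. Finally, $\abs{m-\norm g_{L^2}}\le\norm{g-m}_{L^2}$.
\end{proof}

For $v\in V$, let $\iota(v)$ be the adjoint of the map $\xi\mapsto v\wedge\xi$ on $\Lambda V$. These operators anticommute with each other, and $\iota(v)\iota(v')^*+\iota(v')^*\iota(v)=\langle v,v'\rangle I$. Let $N_j$ be the operator that equals $\nu_j$ on $\Lambda^\nu$. It is the sum of $\iota(e)^*\iota(e)$ over an orthonormal basis of $V_j$.

We condition on the vectors $u_j=U_j^*e_1\in V_j$. The operators $\Pi_j=\iota(u_j)\iota(u_j)^*$ are orthogonal projections. They commute with each other and with all $N_l$, and $\E\Pi_j=I-N_j/n$. Their product $\Pi$ is the projection onto $\Lambda V'$, where $V'=\bigoplus_j(V_j\cap u_j^\perp)$. Since $x_2,\dots,x_n\in V'$,
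\begin{equation}\label{eq:recursion}
f_\Psi=\langle x_2\wedge\dots\wedge x_n,\Psi'\rangle,\qquad\Psi':=\Pi\sum_j\iota(u_j)\Psi\in\Lambda^{n-1}V'.
\end{equation}
Given $u$, the vectors $U_j^*e_2,\dots,U_j^*e_n$ form independent Haar distributed orthonormal bases of the spaces $V_j\cap u_j^\perp$. So~\eqref{eq:recursion} is a random variable of the same type, with $n-1$ in place of $n$. For $\Psi\neq0$, the ratio
\[
Y:=Z_{n-1}(\Psi')/Z_n(\Psi)
\]
is a function of $u$ with $\E Y=1$. Here $Z_0(\Psi')=\abs{\Psi'}^2$.

To describe $Y$, let $\varphi=Z_n(\Psi)^{-1/2}\sum_\nu c_n(\nu)^{1/2}\Psi_\nu$, which is a unit vector. Let $W_l=(I-N_l/n)^{-1/2}$, defined to be zero where $N_l=n$, and let $W_{(j)}=\prod_{l\ne j}W_l$. If $\abs\mu=n-1$ and $\nu$ is obtained from $\mu$ by adding $1$ to $\mu_j$, then $c_{n-1}(\mu)/c_n(\nu)=\prod_{l\ne j}n/(n-\mu_l)$. Therefore
\begin{equation}\label{eq:Y}
Y=\norm{\Pi A(u)\varphi}^2,\qquad A(v):=\sum_jW_{(j)}\iota(v_j)\quad\text{for } v=(v_j)\in V.
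\end{equation}

\begin{proposition}\label{prop:concentration}
For every $k\ge2$, $\norm{Y-1}_{L^k}\le C_k\,n^{-1/2}$.
\end{proposition}

\begin{proof}
We show that $\norm{\nabla\sqrt Y}_{L^k}\le C_k$ for all $k$. Then Lemma~\ref{lem:spheres}(2) gives $\norm{\sqrt Y-1}_{L^k}\le C_kn^{-1/2}$ for all $k$, which implies the claim. The derivative of $\Pi A(u)\varphi$ along a tangent vector $\delta=(\delta_j)$ of norm one is
\begin{equation}\label{eq:derivative}
\dot\Pi A(u)\varphi+\Pi A(\delta)\varphi .
\end{equation}

\emph{The first term.} Changing the phase of $u_j$ does not change $\Pi$, so in computing $\dot\Pi$ we may assume $\delta_j\perp u_j$. Using $\iota(u_j)^*\Pi_j=\iota(u_j)^*$, we find
\[
\dot\Pi=S+S^*,\qquad S\xi=-\sum_ju_j\wedge\iota(\delta_j)\Pi\xi .
\]
The vectors $\iota(\delta_j)\Pi\xi$ lie in $\Lambda V'$, so the summands are mutually orthogonal. Thus $\norm S\le1$ and $\norm{\dot\Pi}\le2$. The Hermitian form $Q_1(u)=\norm{A(u)\varphi}^2$ has mean
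\[
\E Q_1=\sum_\nu\norm{\varphi_\nu}^2\sum_{j:\,\nu_j\ge1}\frac{\nu_j}n\prod_{l\ne j}\Big(1-\frac{\nu_l}n\Big)^{-1}\le4 .
\]
Indeed, if all $\nu_l\le n/2$, the inner sum is at most $4$ by~\eqref{eq:four}. If $\nu_d>n/2$, then the term $j=d$ is at most $2$. So is the sum of the other terms, because $\sum_{j\ne d}\nu_j/n=1-\nu_d/n$.

\emph{The second term.} Put $\Theta_j=(I-N_j/n)^{1/2}\iota(\delta_j)$. For $j\ne l$ we have $\Theta_j\Theta_l^*+\Theta_l^*\Theta_j=0$. Hence the sum $\Theta$ of any subfamily of these operators satisfies
\begin{equation}\label{eq:pauli}
\Theta^*\Theta+\Theta\Theta^*\preceq\sum_j(\Theta_j^*\Theta_j+\Theta_j\Theta_j^*)\preceq2I,\qquad\text{so}\quad\norm\Theta\le\sqrt2 .
\end{equation}
In degrees at most $n$, the spectral projections $E_d$ onto $\{N_d>n/2\}$, $d\in\J$, are mutually orthogonal. Let $E_*=I-\sum_dE_d$ and $W=\prod_lW_l$. On $\Lambda^{n-1}V$, inequality~\eqref{eq:four} gives $\norm{E_*W}\le2$ and $\norm{E_dW_{(d)}}\le\sqrt2$. Since $A(\delta)\varphi=W\sum_j\Theta_j\varphi$, we get
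\[
\norm{E_*\Pi A(\delta)\varphi}\le2\sqrt2 .
\]
Now fix $d$. The operators $E_d$, $W_d$ and $\Pi_d$ commute with $\Theta_j$ for $j\ne d$. Also $\Pi=\Pi\Pi_d$ and $E_d\iota(\delta_d)=E_d\iota(\delta_d)E_d$. Therefore
\[
E_d\Pi A(\delta)\varphi=\Pi E_dW_{(d)}\Big(\iota(\delta_d)E_d\varphi+\sum_{j\ne d}\Theta_j\,\Pi_dW_dE_d\varphi\Big).
\]
By~\eqref{eq:pauli}, its norm is at most $\sqrt2\norm{E_d\varphi}+2\norm{\iota(u_d)^*W_dE_d\varphi}$. Squaring and summing over $d$ gives
\[
\norm{\Pi A(\delta)\varphi}^2\le C\big(1+Q_2(u)\big),\qquad Q_2(u):=\sum_d\norm{\iota(u_d)^*W_dE_d\varphi}^2 .
\]
Here $Q_2$ is a Hermitian form, and $\E Q_2\le\sum_d\norm{E_d\varphi}^2\le1$ because $\E\Pi_d=I-N_d/n$.

The forms $Q_1$ and $Q_2$ do not depend on $\delta$. So~\eqref{eq:derivative} yields $\norm{\nabla\sqrt Y}^2\le C(1+Q_1+Q_2)$, and Lemma~\ref{lem:spheres}(1) concludes the proof.
\end{proof}

\begin{proposition}\label{prop:negative}
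For $0<q<1/2$, $\E Y^{-q}\le C_q$.
\end{proposition}

\begin{proof}
Multiplying the $u_j$ by independent uniform phases changes neither their law nor $\Pi$. By~\eqref{eq:Y} and Lemma~\ref{lem:steinhaus}, it is enough to bound $\E\bar Y^{-q}$, where
\[
\bar Y:=\sum_j\norm{\Pi W_{(j)}\iota(u_j)\varphi}^2=\sum_{\nu,j}\frac{\nu_j}n\norm{\varphi_\nu}^2\,Y_{\nu,j}.
\]
The last sum runs over the pairs with $\varphi_\nu\ne0$ and $\nu_j\ge1$, and
\[
Y_{\nu,j}:=\frac n{\nu_j}\prod_{l\ne j}\frac n{n-\nu_l}\cdot\frac{\norm{\iota(u_j)\prod_{l\ne j}\Pi_l\,\varphi_\nu}^2}{\norm{\varphi_\nu}^2}.
\]
Thus $\bar Y$ is a convex combination of the $Y_{\nu,j}$, and it suffices to show that $\E Y_{\nu,j}^{-q}\le16$.

Apply to $\varphi_\nu$ the projections $\Pi_l$, $l\ne j$, one at a time, and then $\iota(u_j)$. Before each step the current vector lies in $\Lambda^\nu$. The step with index $l$ multiplies its squared norm by $u_l^*Mu_l$, where $M$ depends only on the earlier steps and $0\preceq M\preceq I$. The trace of $M$ is the positive integer $r=n-\nu_l$ if $l\ne j$, and $r=\nu_j$ if $l=j$. Such an $M$ is a convex combination of orthogonal projections of rank $r$. For a projection, $u_l^*Mu_l$ has the beta distribution with parameters $r$ and $n-r$, or equals $1$ if $r=n$. So, conditionally on the earlier steps,
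\[
\E\Big(\frac nr\,u_l^*Mu_l\Big)^{-q}\le\frac{g(r)}{g(n)},\qquad g(r):=\frac{r^q\,\Gamma(r-q)}{\Gamma(r)} .
\]

The number $g(r)$ is the moment of order $-q$ of an average of $r$ independent standard exponential variables. By convexity, $1\le g(r)\le\Gamma(1-q)<2$. Also $g(r)/g(r+1)\le r/(r-q)\le(r+1)/r$. Hence $g(r)/g(n)\le\min(2,n/r)$. Use the bound $2$ for the index $j$, and for the index $l\neq j$ with $\nu_l>n/2$ if there is one. By~\eqref{eq:four}, the product of the bounds $n/r$ over the remaining indices is at most $4$.
\end{proof}

\subsection{A Khintchine inequality for determinants}

\begin{theorem}\label{thm:khintchine}
Let $(B_j)_{j\in\J}$ be a finite or countable family of $n\times n$ matrices with $\sum_j\norm{B_j}<\infty$ and with no common null vector. Put $X=\sum_jU_jB_j$ and $D=D((B_j^*B_j)_j)$. For every $p>-1$,
\begin{equation}\label{eq:moments}
(n+1)^{-C_p}D^{p/2}\le\E\abs{\det X}^p\le(n+1)^{C_p}D^{p/2},
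\end{equation}
where $C_p$ depends only on $p$. In particular,
\begin{equation}\label{eq:tails}
\E\exp\Big(\tfrac12\abs[\big]{\log\abs{\det X}-\tfrac12\log D}\Big)\le(n+1)^C .
\end{equation}
\end{theorem}

\begin{proof}
Assume first that $\J$ is finite, and put $t=p/2$. We claim that
\begin{equation}\label{eq:onestep}
\E Y^t\le1+C_t/n
\end{equation}
for every nonzero $\Psi\in\Lambda^nV$. If $t\ge0$, we have
\[
y^t\le1+t(y-1)+C_t\big((y-1)^2+\abs{y-1}^{t+2}\big)\qquad(y\ge0),
\]
and the claim follows from $\E Y=1$ and Proposition~\ref{prop:concentration}. If $-1/2<t<0$, we use
\[
y^t\le1+t(y-1)+C(y-1)^2+y^t\,\mathbf 1_{\{y<1/2\}} .
\]
Choose $q\in(\abs t,1/2)$. By H\"older's inequality, the last term contributes at most $(\E Y^{-q})^{\abs t/q}\,\Prob(Y<1/2)^{1-\abs t/q}$. The first factor is bounded by Proposition~\ref{prop:negative}. Proposition~\ref{prop:concentration} gives $\Prob(Y<1/2)\le C_kn^{-k/2}$ for every $k$. Taking $k$ large proves~\eqref{eq:onestep}.

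Let $M_n$ be the supremum of $\E\abs{f_\Psi}^p/Z_n(\Psi)^t$ over nonzero $\Psi\in\Lambda^nV$, so that $M_0=1$. By Proposition~\ref{prop:negative}, $\Psi'\ne0$ almost surely. Conditioning on $u$ in~\eqref{eq:recursion} gives $M_n\le(1+C_t/n)M_{n-1}$, whence $M_n\le(n+1)^{C_p}$. With~\eqref{eq:slater} and Proposition~\ref{prop:annealed}, this proves the upper bound in~\eqref{eq:moments} for finite $\J$.

For countable $\J$, both $X$ and $D$ are limits along finite subfamilies, and the upper bound follows from Fatou's lemma. Adding the upper bounds for $p=\pm1/2$ gives~\eqref{eq:tails}. This in turn gives $\abs{\E\log\abs{\det X}-\frac12\log D}\le C\log(n+1)$, and the lower bound in~\eqref{eq:moments} follows from Jensen's inequality.
\end{proof}

\begin{remark}
Take two terms, $B_1=B_2=I$, so that $D=1$. For $n=1$ the moment of order $-1$ is infinite, so the range of $p$ cannot be enlarged. For fixed $p>-1$ and $n\to\infty$, $\E\abs{\det X}^p$ is asymptotic to a positive multiple of $n^{p^2/4}$ by~\cite{kesn:00}. So a power of $n+1$ is necessary in~\eqref{eq:moments} for every $p\ne0$. The same example shows that $\det\sum_jB_j^*B_j=2^n$ cannot replace $D$.
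\end{remark}

\section{Eigenvalue localization for randomly rotated Laurent series}\label{sec:localization}

\subsection{Locating each eigenvalue}

We return to the series $F_U$ of~\eqref{eq:FU}. It converges in the same annulus as $F$, and $\det F_U\not\equiv0$ almost surely by Theorem~\ref{thm:khintchine}. Its eigenvalues are the zeros of $\det F_U$, counted with multiplicity. They may accumulate at both boundary circles, so we label them by the argument principle. Let $\wind(r)$ be the winding number of $\det F_U$ along $\abs\lambda=r$, extended to all $r\in(R_1,R_2)$ by right continuity. Put
\[
\rho_k:=\inf\{r\in(R_1,R_2):\wind(r)\ge k\},\qquad k\in\Z,
\]
again with $\inf\emptyset=R_2$. The $\rho_k$ that lie in $(R_1,R_2)$ are exactly the moduli of the eigenvalues in the annulus, in nondecreasing order. For a Taylor series, with $R_1=0$, $\rho_k$ is the modulus of the $k$-th smallest eigenvalue whenever that eigenvalue exists.

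\begin{theorem}\label{thm:localization}
There is an absolute constant $C$ with the following property. Let $F$ be an $n\times n$ Laurent series, convergent in an annulus, whose coefficients have no common null vector. Let $\alpha_k$ be its determinantal tropical roots. For all integers $k$ and $q\ge0$, and all $\eta\in(0,1)$, with probability at least $1-\eta$ the series $F_U$ satisfies
\[
\Big(\frac{n+1}\eta\Big)^{-C/(q+1)}\alpha_{k-q}\ \le\ \rho_k\ \le\ \Big(\frac{n+1}\eta\Big)^{C/(q+1)}\alpha_{k+q}.
\]
\end{theorem}

\begin{proof}
By Jensen's formula, the function
\[
L(x):=\frac1{2\pi}\int_0^{2\pi}\log\abs{\det F_U(\eu^{x+\iu\theta})}\,d\theta
\]
is convex, with right derivative $\wind(\eu^x)$. Apply~\eqref{eq:tails} to the matrices $B_j\lambda^j$ and average over $\abs\lambda=\eu^x$. By convexity, $\E\exp(\frac12\abs{L(x)-T(x)})\le(n+1)^{C_0}$ for an absolute constant $C_0$. Put $h=C\log((n+1)/\eta)/(q+1)$. If $C$ is large enough, Markov's inequality gives, for each $x$,
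\begin{equation}\label{eq:markov}
\Prob\big(\abs{L(x)-T(x)}\ge\tfrac12(q+\tfrac12)h\big)\le\eta/4 .
\end{equation}

The upper bound is trivial if $\eu^h\alpha_{k+q}\ge R_2$. Otherwise take $x>\log\alpha_{k+q}$ with $x+h<\log R_2$. Then $T(x+h)-T(x)\ge(k+q-\frac12)h$. On the event $\rho_k>\eu^{x+h}$ we have $L(x+h)-L(x)\le(k-1)h$, so the event in~\eqref{eq:markov} occurs at $x$ or at $x+h$. Thus $\Prob(\rho_k>\eu^{x+h})\le\eta/2$. Letting $x$ decrease to $\log\alpha_{k+q}$, we get $\Prob(\rho_k>\eu^h\alpha_{k+q})\le\eta/2$.

The lower bound is trivial if $\eu^{-h}\alpha_{k-q}\le R_1$. Otherwise take $x<\log\alpha_{k-q}$ with $x-h>\log R_1$. Then $T(x)-T(x-h)\le(k-q-\frac12)h$, while $\rho_k<\eu^{x-h}$ implies $L(x)-L(x-h)\ge kh$. We conclude in the same way, letting $x$ increase to $\log\alpha_{k-q}$.
\end{proof}

\begin{remark}
With $q=0$, the theorem matches $\rho_k$ with $\alpha_k$ up to a factor that depends only on $n$ and $\eta$. Larger values of $q$ are useful where the roots are dense. Suppose, for instance, that $\log(\alpha_{k+q}/\alpha_{k-q})=O(q/n)$ for $q=\lceil\sqrt{n\log n}\,\rceil$. Then
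\[
\rho_k=\alpha_k\Big(1+O\big(\sqrt{(\log n)/n}\,\big)\Big)
\]
with probability at least $1-n^{-10}$. For a matrix polynomial of degree $d$, replacing $\eta$ by $\eta/(nd)$ gives the bounds for all $1\le k\le nd$ at once.
\end{remark}

\begin{remark}\label{rem:scope}
Multiplying $F_U$ on the left by $U_k^*$ does not change its eigenvalues. So one coefficient may be left unrotated, and monic polynomials are covered. By conditioning on the moduli, the theorem also applies to random series with independent coefficients whose laws are invariant under left multiplication by unitary matrices, such as complex Gaussian ones.
\end{remark}

\subsection{Exclusion annuli}

By Proposition~\ref{prop:flat}, the annulus $\beta_k(\abs\lambda)<1$ contains no determinantal tropical root. Theorem~\ref{thm:localization} still allows a few eigenvalues there. We can exclude them under a bound on
\[
M_k(r):=\sum_{j\ne k}\norm{B_jB_k^{-1}}\,r^{j-k}.
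\]
The deterministic Pellet test asks for $M_k(r)<1$~\cite{binosh:13,me:13}, whereas $M_k(r)=o(n^{1/3})$ will suffice below. We use the following result of Benaych-Georges.

\begin{lemma}[{\cite[Theorem~1]{be:15}}]\label{lem:BG}
Let $A=USU'$, where $U,U'$ are independent Haar unitaries and $S$ is a fixed $n\times n$ matrix. For every positive integer $\ell$ with $\ell^6\le n$,
\[
\E\norm{A^\ell}_F^2\le Cn\ell^2\Big(\frac{\norm S_F^2+\ell\norm S^2}n\Big)^\ell .
\]
\end{lemma}

\begin{theorem}\label{thm:pellet}
Let $B_k$ be nonsingular, let $0<h\le1$, and let $r_1\le r_2$ satisfy $[\eu^{-h}r_1,\eu^hr_2]\subset(R_1,R_2)$. Suppose that $\beta_k\le\beta$ and $M_k\le M$ on this interval. Outside an event of probability at most
\[
Ch^{-1}n^{4/3}\big(\sqrt\beta+CMn^{-1/3}\big)^{2\lfloor n^{1/6}\rfloor},
\]
$F_U$ has no eigenvalue with $r_1\le\abs\lambda\le r_2$, and $\wind(r)=nk$ for $r_1\le r\le r_2$.
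\end{theorem}

\begin{proof}
Write $F_U(\lambda)=\lambda^kU_k(I+A(\lambda))B_k$, where
\[
A(\lambda)=\sum_{j\ne k}U_k^*U_j\,B_jB_k^{-1}\lambda^{j-k}.
\]
The matrices $U_k^*U_j$, $j\ne k$, are independent Haar unitaries. Put $\ell=\lfloor n^{1/6}\rfloor$ and $v(\lambda)=\norm{A(\lambda)^\ell}_F^2$. Fix $\lambda$ with $\eu^{-h}r_1\le\abs\lambda\le\eu^hr_2$.

The norm $g$ of the first row of $A(\lambda)$ is an $M$-Lipschitz function of the first rows of these unitaries, and $\E g^2=\beta_k(\abs\lambda)$. Lemma~\ref{lem:spheres}(2), applied to the partial sums, gives $\norm g_{L^{2\ell}}\le\sqrt\beta+4\ell Mn^{-1/2}$. All rows have the same law, so the $L^\ell$ norm of $\norm{A(\lambda)}_F^2/n$ is at most the square of this number. Moreover $\norm{A(\lambda)}\le M$.

The law of $A(\lambda)$ is invariant under left multiplication by unitaries, and $\norm{A^\ell}_F$ is invariant under unitary similarity. So $\E v(\lambda)$ is unchanged if $A(\lambda)$ is replaced by $UA(\lambda)U'$, with new independent Haar unitaries $U,U'$. Lemma~\ref{lem:BG} then gives
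\[
\E v(\lambda)\le\varepsilon:=Cn^{4/3}\big(\sqrt\beta+CMn^{-1/3}\big)^{2\ell}.
\]

The function $v$ is nonnegative and subharmonic, so its maximum on $r_1\le\abs\lambda\le r_2$ is attained on one of the two circles. At a point of the circle of radius $r_i$, the sub-mean value inequality in the variable $\log\lambda$ bounds $v$ by
\[
\frac1{\pi h^2}\int_{-h}^h\int_0^{2\pi}v(r_i\eu^{x+\iu\theta})\,d\theta\,dx .
\]
Hence $\E\max v\le8\varepsilon/h$, and $\max v<1$ outside an event of probability at most $8\varepsilon/h$. In that case $A(\lambda)$ has spectral radius less than one throughout the closed annulus. So $\det(I+tA(\lambda))\ne0$ there for $0\le t\le1$, and both conclusions follow.
\end{proof}

\begin{remark}
Suppose that $k$ is a vertex of the Newton polygon of the norms $\norm{B_j}$, and let $\delta<1$ be the ratio of the two adjacent classical tropical roots. At their geometric mean $r$ we have $\norm{B_j}r^j\le\delta^{\abs{j-k}/2}\norm{B_k}r^k$. Hence $\beta_k(r)<1$ as soon as
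\[
\delta<(1+2\bar\kappa^2)^{-1},\qquad\bar\kappa:=\norm{B_k}\,\norm{B_k^{-1}}_F/\sqrt n .
\]
The deterministic condition in \cite[Section~3.2]{nenoro:21} is $\delta\le(1+2\kappa)^{-2}$, with $\kappa=\norm{B_k}\norm{B_k^{-1}}\ge\bar\kappa$.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{A local law for nonlinear eigenvalue problems}

Theorem~\ref{thm:khintchine} is a pointwise statement, and does not require the terms to be monomials. So it applies to delay and rational eigenvalue problems in their natural form, and it describes eigenvalues in the plane as well as their moduli.

\begin{theorem}\label{thm:local}
Let $B_j(\lambda)$, $j\in\J$, be $n\times n$ holomorphic functions on a connected open set $\Omega$. Suppose that $\sum_j\norm{B_j(\lambda)}$ converges locally uniformly, and that at some point the $B_j(\lambda)$ have no common null vector. Then
\[
\mu:=\frac1{4\pi}\Delta\log D\big((B_j(\lambda)^*B_j(\lambda))_j\big)
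\]
is a positive measure on $\Omega$. For every $\psi\in C_c^2(\Omega)$ and $\eta\in(0,1)$, with probability at least $1-\eta$ the eigenvalues $\lambda_i$ of $\sum_jU_jB_j(\lambda)$ satisfy
\[
\abs[\Big]{\sum_i\psi(\lambda_i)-\int\psi\,d\mu}\le C\,\norm{\Delta\psi}_{L^1}\log\frac{n+1}\eta .
\]
\end{theorem}

\begin{proof}
Write $D(\lambda)$ for the function inside the logarithm, and $X(\lambda)=\sum_jU_jB_j(\lambda)$. For each $s$, the determinant in Definition~\ref{def:D} is a sum of squared moduli of holomorphic functions, so its logarithm has the sub-mean value property. The same holds for the supremum $\log D$. Since $D$ is continuous and not identically zero, $\log D$ is subharmonic and finite almost everywhere. By Theorem~\ref{thm:khintchine}, $\det X\not\equiv0$ almost surely. Then
\[
\sum_i\psi(\lambda_i)-\int\psi\,d\mu=\frac1{2\pi}\int_\Omega\Delta\psi\,\big(\log\abs{\det X}-\tfrac12\log D\big).
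\]
Let $S$ be the average of $\abs{\log\abs{\det X}-\frac12\log D}$ with respect to the probability density $\abs{\Delta\psi}/\norm{\Delta\psi}_{L^1}$. Jensen's inequality and~\eqref{eq:tails} give $\E\eu^{S/2}\le(n+1)^C$, and Markov's inequality concludes the proof.
\end{proof}

The norm $\norm{\Delta\psi}_{L^1}$ is invariant under dilations. So the estimate is informative for a rescaled bump function as soon as its $\mu$-integral is much larger than $\log(n+1)$. Where $\mu$ has density of order $n$, this allows all scales well above $\sqrt{(\log n)/n}$.

\begin{example}
Let $A$ and $B$ be arbitrary $n\times n$ matrices, and take the two terms $A-\lambda I$ and $B$. As in Remark~\ref{rem:scope}, Theorem~\ref{thm:local} describes the eigenvalues of $A+UB$. By Example~\ref{ex:pencil},
\[
\mu=\frac1{4\pi}\Delta\max_{0\le a\le1}\log\det\big(a(A-\lambda I)^*(A-\lambda I)+(1-a)B^*B\big).
\]
For $A=0$ this is a variational form of the logarithmic potential of the single ring law computed in~\cite{hasc:07}. The local single ring theorem of~\cite{baersc:19} has error $n^\varepsilon\norm{\Delta\psi}_{L^1}$, for bounded $B$ and test functions supported inside the ring. In the unitary case, Theorem~\ref{thm:local} replaces $n^\varepsilon$ by $O(\log n)$, includes the edges and the origin, and needs no assumption on $B$.
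\end{example}

\subsection{From one ring to many}

For a Laurent series, the measure $\mu$ is rotation invariant, and the mass of $r_1<\abs\lambda\le r_2$ is $T'_+(\log r_2)-T'_+(\log r_1)$. We now let the dimension grow while keeping the relative position of the moduli fixed. In this limit the test $\beta_k<1$ is exact.

\begin{corollary}\label{cor:rings}
Let $F$ be an $n\times n$ Laurent series, convergent in $\Omega=\{R_1<\abs\lambda<R_2\}$, with at least one nonsingular coefficient. Let $\mu$ be the associated measure, and let $\mathcal G_k=\{\lambda\in\Omega:\beta_k(\abs\lambda)<1\}$. Consider
\[
F^{(N)}(\lambda)=\sum_jU_j(B_j\otimes I_N)\lambda^j,
\]
with independent Haar unitaries of size $nN$. Almost surely, as $N\to\infty$:
\begin{enumerate}
\item the eigenvalue counting measure of $F^{(N)}$, divided by $N$, converges vaguely on $\Omega$ to $\mu$, whose support is exactly $\Omega\setminus\bigcup_k\mathcal G_k$;
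\item every closed annulus contained in $\mathcal G_k$ is eventually free of eigenvalues, and the winding number of $\det F^{(N)}$ along it is $nNk$.
\end{enumerate}
\end{corollary}

\begin{proof}
Replacing $B_j$ by $B_j\otimes I_N$ multiplies $T$ and $\mu$ by $N$, and leaves $\beta_k$ and $M_k$ unchanged. Apply Theorem~\ref{thm:local} with $\eta=(N+1)^{-2}$ to a countable dense family of test functions. The Borel--Cantelli lemma gives the convergence in (1), and Proposition~\ref{prop:flat}(2) identifies the support. For (2), exhaust each $\mathcal G_k$ by countably many closed annuli. On a slight enlargement of each of them, $\beta_k\le\beta<1$ and $M_k$ is bounded. So the probabilities in Theorem~\ref{thm:pellet} are summable in $N$.
\end{proof}

In~\cite{nenoro:21}, the width of an exclusion annulus is used to choose the number of quadrature nodes of a contour integral eigensolver. In the limit above, the $\mathcal G_k$ are the widest annuli available for this purpose: every open set that meets the complement of their union eventually contains a number of eigenvalues proportional to $N$.

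\section{Conclusion}

We have defined tropical roots from the moduli of the coefficients of a matrix Laurent series. If the coefficients have no common null vector, these roots locate each eigenvalue for all but a small fraction of the unitary polar factors, with errors that do not depend on separation, conditioning or the number of terms. The underlying estimate is a Khintchine inequality for determinants whose loss is polynomial in the dimension. We also obtained a local law for randomly rotated nonlinear eigenvalue problems, and a description of the eigenvalue-free annuli that is exact in the limit of Corollary~\ref{cor:rings}.

The results are probabilistic, and they do not certify the eigenvalues of one given function; the example $\eu^\lambda$ shows that moduli alone cannot always do so. They concern unitary rotations, and the negative moments in Theorem~\ref{thm:khintchine} fail for real orthogonal ones, already for $n=1$. We have not estimated the absolute constants. Doing so, and testing the roots $\alpha_k$ as starting points and contour radii for eigensolvers, are natural next steps.

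\end{document}
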